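# Sequential Set Difference: A Continuous Subtraction for Minkowski Summation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that Minkowski summation of compact convex sets in $\mathbb R^d$ has an inverse that obeys the rules of subtraction. For every $d$ we construct an operation $\ominus$ that assigns one nonempty compact convex set to every pair, is continuous in the Hausdorff metric, and satisfies $(A\oplus B)\ominus B=A$ and $(A\ominus B)\ominus C=A\ominus(B\oplus C)$. The operation solves a lexicographic optimization problem and is a limit of finite linear programs. For $d\ge2$, no selection from the extended set difference is continuous, and none satisfies the second rule. In the plane we also give an explicit Lipschitz subtraction whose error is within a factor $2\sqrt2$ of the smallest possible. Finally, we show that a subtraction independent of the units on the coordinate axes exists if and only if $d\le2$.

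## 1 Introduction

Subtraction of vectors obeys two rules: $(a+b)-b=a$ and $(a-b)-c=a-(b+c)$. For compact convex sets with the Minkowski sum $A\oplus B=\{a+b:a\in A,\ b\in B\}$, they read
$$(A\oplus B)\ominus B=A,\tag{S1}$$
$$(A\ominus B)\ominus C=A\ominus(B\oplus C).\tag{S2}$$
The first rule makes $\ominus$ an inverse of summation. The second makes the result of several subtractions independent of their order and grouping. Since sets are usually estimated or discretized, one also needs $A\ominus B$ to exist for all pairs and to depend continuously on them.

Each of the known differences gives up one of these requirements. The difference of Hukuhara (1967) exists only when $B$ is a summand of $A$. The generalization of Stefanini (2010) and the Demyanov difference (see Rubinov and Akhundov, 1992) both give $\{0\}\ominus B=-B$. For a centered ball $B$ this yields $(\{0\}\ominus B)\ominus B=\{0\}$ and $\{0\}\ominus 2B=2B$, so (S2) fails. The embeddings of Rådström (1952) and Baier and Farkhi (2001) produce objects that need not be sets, and the difference of Nurminski and Uryasev (2018) is a collection of sets.

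The Minkowski–Pontryagin difference $\{x:B\oplus\{x\}\subset A\}$ satisfies both rules (Schneider, 2014, Section 3.1), but it can be empty. It is also discontinuous where it is nonempty. A thin triangle minus its short side is a point, while the limiting pair is a segment minus a point. If (S2) is dropped, a Lipschitz inverse follows from the known fact that the compact convex sets form an absolute Lipschitz retract (see Benyamini and Lindenstrauss, 2000, Chapter 1). The difficulty is to have (S2) and continuity together.

Beresteanu and Moosavi Ramezanzadeh (2024) approach the problem through optimization. Their extended set difference $A\ominus_eB$ consists of all $X$ that minimize $d_H(A,B\oplus X)$, and they use a penalty to select one minimizer. For intervals, their operation meets all the requirements above. We show that for $d\ge2$ every selection violates both continuity and (S2).

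The main result of this paper is that all the requirements can nevertheless be met in every dimension. To our knowledge, no such operation was known for any $d\ge2$. We keep the idea of fitting $B\oplus X$ to $A$, but we match linear measurements of the two sets one at a time. For generic measurements, the first one that cannot be matched determines $X$ completely. Both (S2) and continuity follow from this fact. The same proof works in any convex cone with a compact metrizable base.

The construction is modeled on the principal representations of the classical moment problem (Karlin and Studden, 1966). Describing a compact convex set by successive coordinate intervals goes back to Keller (1931). Our genericity lemma rests on a theorem of Ewald, Larman and Rogers (1970). It is an infinite-dimensional form of the theorem of Zalgaller (1972) on shadow boundaries, and Bernard and Contreras (2008) prove a related genericity result. The planar construction uses the idea of a least correction, as in the reflection map of Harrison and Reiman (1981). The axiomatic viewpoint follows Gardner, Hug and Weil (2013).

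### 1.1 Notations

Let $\mathcal K^d$ be the family of nonempty compact convex subsets of $\mathbb R^d$. We write $\mathbb B$ for the unit ball, $\mathbb S^{d-1}$ for the unit sphere, $e_1,\dots,e_d$ for the standard basis, and $t_+=\max\{t,0\}$. The support function is $h_A(u)=\max_{a\in A}u\cdot a$. Recall that $h_{A\oplus B}=h_A+h_B$ and $d_H(A,B)=\max_{\mathbb S^{d-1}}|h_A-h_B|$. By the Blaschke selection theorem, closed bounded subsets of $\mathcal K^d$ are compact. We put
$$\delta(A,B)=\min_{X\in\mathcal K^d}d_H(A,B\oplus X),$$
so that $A\ominus_eB$ is the collection of minimizers. A map $\ell$ from $\mathcal K^d$ to a vector space is *linear* if $\ell(A\oplus B)=\ell(A)+\ell(B)$ and $\ell(\lambda A)=\lambda\ell(A)$ for $\lambda\ge0$.

### 1.2 The structure of the paper

Section 2 constructs the sequential set difference and proves the main theorem. Section 3 derives its properties and compares it with the extended set difference. Section 4 gives two explicit subtractions in the plane and settles the question of units. Section 5 treats computation by linear programming (LP), and Section 6 states what remains open.

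## 2 Sequential Set Difference

### 2.1 Existence

**Definition 1 (Subtraction).** A *subtraction* is a continuous map $\ominus:\mathcal K^d\times\mathcal K^d\to\mathcal K^d$ that satisfies (S1), (S2) and
$$\lambda A\ominus\lambda B=\lambda(A\ominus B)\qquad(\lambda\ge0).\tag{S3}$$

We can also prescribe the location and the size of the difference. A *normalization* is a pair of continuous linear maps $s:\mathcal K^d\to\mathbb R^d$ and $\ell_0:\mathcal K^d\to[0,\infty)$ such that $s(\{x\})=x$ and $\ell_0$ vanishes exactly on singletons. One example is the Steiner point with the mean width. Another, the *box normalization*, is the center of the axis-parallel bounding box with the sum of its $d$ side lengths.

**Theorem 1 (Existence).** *For every $d\ge1$ and every normalization $(s,\ell_0)$, there is a subtraction on $\mathcal K^d$ such that*
$$s(A\ominus B)=s(A)-s(B),\qquad \ell_0(A\ominus B)=\big(\ell_0(A)-\ell_0(B)\big)_+ .$$

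The rest of this section proves the theorem. Put $A^\circ=A\oplus\{-s(A)\}$ and
$$\mathcal K_\circ=\{X\in\mathcal K^d:s(X)=0\},\qquad\mathcal C=\{X\in\mathcal K_\circ:\ell_0(X)=1\}.$$
The compact family $\{X\in\mathcal K_\circ:d_H(X,\{0\})=1\}$ contains no singleton, so $\ell_0$ has a positive minimum on it. Hence $\mathcal C$ is compact. It is also convex under Minkowski combinations, and $\mathcal K_\circ=\{tX:t\ge0,\ X\in\mathcal C\}$.

### 2.2 Sharp Measurements

Given continuous linear maps $\ell_1,\ell_2,\dots:\mathcal K^d\to\mathbb R$, write $L_m=(\ell_0,\dots,\ell_m)$ and $L=(\ell_0,\ell_1,\dots)$. Each $L_m(\mathcal K_\circ)$ is a closed convex cone in $\mathbb R^{m+1}$.

**Definition 2 (Sharp Sequence).** The sequence $(\ell_j)$ is *sharp* if $L$ is injective on $\mathcal K_\circ$ and, for every $m\ge0$, each boundary point of $L_m(\mathcal K_\circ)\subset\mathbb R^{m+1}$ has exactly one preimage in $\mathcal K_\circ$.

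We use the following theorem of Ewald, Larman and Rogers (1970); see also Schneider (2014, Section 2.3).

> *Let $D\subset\mathbb R^n$, $n\ge2$, be compact and convex. The unit vectors parallel to a nondegenerate segment in the boundary of $D$ form a set of spherical measure zero.*

When $D$ has empty interior this is immediate, because those vectors lie in a hyperplane.

Fix a dense sequence $u_1,u_2,\dots$ in $\mathbb S^{d-1}$ and put $z_i(X)=h_X(u_i)$. Let $\xi_{ji}$, $i,j\ge1$, be independent random variables, with $\xi_{ji}$ uniform on $[-2^{-i-1},2^{-i-1}]$. Define
$$\ell_j=z_j+\sum_{i\ge1}\xi_{ji}z_i\qquad(j\ge1).\tag{1}$$
The series converges uniformly on bounded families of sets, so $\ell_j$ is continuous and linear.

**Lemma 1.** *With probability one, the sequence (1) is sharp.*

**Proof.** Suppose $LX=LY$, and let $M=\sup_i|z_i(X)-z_i(Y)|$. By (1), $|z_j(X)-z_j(Y)|\le M/2$ for all $j$. Thus $M=0$ and $X=Y$.

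The only preimage of $0$ under $L_m$ is the set $\{0\}$, which settles $m=0$. For $m\ge1$ let $T=(\ell_1,\dots,\ell_m)$. The nonzero boundary points of $L_m(\mathcal K_\circ)$ are the points $t(1,v)$ with $t>0$ and $v\in\partial\,T(\mathcal C)$. Since the $z_i$ separate sets, it suffices to show that for each $m$ and $i$ the following event has probability zero:
$$\text{there are }X,Y\in\mathcal C\text{ with }TX=TY\in\partial\,T(\mathcal C)\text{ and }z_i(X)\ne z_i(Y).\tag{2}$$

This event is measurable. Indeed, the boundary condition says that $\theta\cdot TX=\max_{\mathcal C}\theta\cdot T$ for some unit vector $\theta$. If we require $|z_i(X)-z_i(Y)|\ge1/n$, compactness shows that the resulting set of arrays $(\xi_{jk})$ is closed in the product topology. So (2) is a countable union of closed sets.

Now fix all coefficients except the vector $\xi=(\xi_{1i},\dots,\xi_{mi})$. Write $T=T'+\xi z_i$, where $T'$ does not depend on $\xi$, and let
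$$D=\{(T'X,z_i(X)):X\in\mathcal C\}\subset\mathbb R^{m+1}.$$
This compact convex set does not depend on $\xi$. We have $T(\mathcal C)=\pi(D)$, where $\pi(v,t)=v+t\xi$.

If (2) holds, then $X$ and $Y$ give two distinct points of $D$ with the same image under $\pi$. The segment joining them is parallel to $(-\xi,1)$. It lies in $\partial D$, because the open map $\pi$ sends it to a boundary point of $\pi(D)$. By the Ewald–Larman–Rogers theorem, this can happen only for a Lebesgue null set of vectors $\xi$. Fubini's theorem completes the proof. ∎

From now on we fix one sharp realization of (1). The same realization serves all pairs of sets.

### 2.3 The Difference

For a real sequence $y=(y_0,y_1,\dots)$, set $F_{-1}(y)=\mathcal K_\circ$ and
$$F_m(y)=\operatorname*{arg\,min}_{X\in F_{m-1}(y)}|\ell_m(X)-y_m|\qquad(m\ge0).$$
Then $F_0(y)=(y_0)_+\mathcal C$. Inductively, $\ell_m(F_{m-1}(y))$ is a closed interval, and $F_m(y)$ is obtained by fixing $\ell_m$ at the point of this interval nearest to $y_m$. Thus $F_m(y)$ is a whole fiber of $L_m$ in $\mathcal K_\circ$. It is nonempty, compact and convex, and it depends only on $y_0,\dots,y_m$. Since $L$ is injective, these nested families have exactly one common member, which we call $r(y)$.

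We say that $y$ *stops at step $m$* if $y_m$ is not an interior point of $\ell_m(F_{m-1}(y))$. An endpoint of the interval is then chosen, so $F_m(y)$ lies over a boundary point of $L_m(\mathcal K_\circ)$. By sharpness,
$$y\text{ stops at step }m\quad\Longrightarrow\quad F_m(y)=\{r(y)\}.\tag{3}$$

**Definition 3 (Sequential Set Difference).** For $A,B\in\mathcal K^d$, let
$$A\ominus B=r(LA^\circ-LB^\circ)\oplus\{s(A)-s(B)\}.$$

The next lemma is the source of (S2).

**Lemma 2.** *For every sequence $y$ and every $Z\in\mathcal K_\circ$,*
$$r(LZ)=Z,\qquad r\big(Lr(y)-LZ\big)=r(y-LZ).$$

**Proof.** The set $Z$ belongs to every $F_m(LZ)$, which gives the first identity.

For the second, put $X=r(y)$, $p=LX-LZ$ and $q=y-LZ$. If $LX=y$, then $p=q$. Otherwise let $m$ be the first index with $\ell_m(X)\ne y_m$. Then $p_j=q_j$ and $F_j(p)=F_j(q)$ for $j<m$. If $p$ stops before step $m$, then $r(p)=r(q)$ by (3).

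Assume that it does not. All coordinates of $p$ before step $m$ are then matched exactly, so
$$F:=F_{m-1}(p)=F_{m-1}(q)=\{Y\in\mathcal K_\circ:\ell_j(Y)=y_j-\ell_j(Z)\text{ for }j<m\}.$$
By the choice of $m$,
$$F_{m-1}(y)=\{Y\in\mathcal K_\circ:\ell_j(Y)=y_j\text{ for }j<m\}.$$
Hence $Y\oplus Z\in F_{m-1}(y)$ for every $Y\in F$.

Suppose $y_m>\ell_m(X)$. Then $X$ maximizes $\ell_m$ on $F_{m-1}(y)$, and so
$$\ell_m(Y)\le\ell_m(X)-\ell_m(Z)=p_m<q_m\qquad\text{for all }Y\in F.$$
Both $p$ and $q$ therefore stop at step $m$, and both select the upper endpoint of $\ell_m(F)$. By (3), $r(p)=r(q)$. If $y_m<\ell_m(X)$, the same argument applies with the inequalities reversed and the lower endpoint. This case includes $m=0$. ∎

We prove continuity in a form that also allows the measurements to be perturbed, as needed in Section 5.

**Lemma 3.** *For each $N$, let $\ell_0^N=\ell_0,\ell_1^N,\dots,\ell_N^N$ be real linear maps and let $y_0^N,\dots,y_N^N$ be real numbers. Suppose that for each $j$, $\ell_j^N\to\ell_j$ uniformly on $\mathcal C$ and $y_j^N\to y_j$. If $X_N$ minimizes*
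$$\big(|\ell_0^N(X)-y_0^N|,\dots,|\ell_N^N(X)-y_N^N|\big)$$
*lexicographically over $X\in\mathcal K_\circ$, then $X_N\to r(y)$.*

**Proof.** Since $\ell_0(X_N)=(y_0^N)_+$, the sequence $(X_N)$ is bounded. Suppose that a subsequence converges to some $X\ne X^*:=r(y)$, and pass to it. Let $m$ be the first index with $\ell_m(X)\ne\ell_m(X^*)$. Then $m\ge1$ and $X\in F_{m-1}(y)\setminus F_m(y)$, so
$$\gamma:=|\ell_m(X)-y_m|-|\ell_m(X^*)-y_m|>0.$$

The point $v=L_{m-1}X^*=L_{m-1}X$ has two preimages. By sharpness it is interior to $L_{m-1}(\mathcal K_\circ)\subset\mathbb R^m$. Choose $Y_0,\dots,Y_m\in\mathcal K_\circ$ whose images are the vertices of a simplex with $v$ in its interior. Fix $t\in(0,1)$ such that
$$t\max_i|\ell_m(Y_i)-\ell_m(X^*)|<\gamma.$$

Write $L_{m-1}^N=(\ell^N_0,\dots,\ell^N_{m-1})$. The points
$$v_N=t^{-1}\big(L_{m-1}^NX_N-(1-t)L_{m-1}^NX^*\big)$$
converge to $v$, and $L^N_{m-1}Y_i\to L_{m-1}Y_i$ for each $i$. For large $N$ we therefore have $v_N=L_{m-1}^NY^N$ for some convex combination $Y^N$ of the $Y_i$.

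Put $X_N'=(1-t)X^*\oplus tY^N$. Then $L_{m-1}^NX_N'=L_{m-1}^NX_N$, while
$$\limsup_N|\ell_m^N(X_N')-y_m^N|<|\ell_m(X^*)-y_m|+\gamma=\lim_N|\ell_m^N(X_N)-y_m^N|.$$
For large $N$ this contradicts the minimality of $X_N$. ∎

**Proof of Theorem 1.** Lemma 3 with $\ell_j^N=\ell_j$ shows that $r$ is continuous under coordinatewise convergence. Hence the operation in Definition 3 is continuous.

The maps $s$, $L$ and $A\mapsto A^\circ$ are linear, and $(A\ominus B)^\circ=r(LA^\circ-LB^\circ)$. The first identity of Lemma 2 now gives (S1). The second, with $y=LA^\circ-LB^\circ$ and $Z=C^\circ$, gives (S2). The construction gives $r(\lambda y)=\lambda r(y)$ for $\lambda\ge0$, and hence (S3). The two formulas in the theorem follow from $s(r(y))=0$ and $\ell_0(r(y))=(y_0)_+$. ∎

**Remark 1 (Other Cones).** Let $\mathcal C$ be any nonempty compact convex metrizable subset of a Hausdorff locally convex space, contained in a closed hyperplane $\{\ell_0=1\}$. Choose continuous linear functionals $z_1,z_2,\dots$ that separate the points of $\mathcal C$ and are bounded by $1$ on it. Lemmas 1–3 use nothing more. Thus $a\ominus b=r(La-Lb)$ is a continuous operation satisfying (S1)–(S3) on the cone generated by $\mathcal C$. This covers, for example, every weakly closed convex cone of finite positive measures on a compact metric space.

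## 3 Properties of Subtractions

### 3.1 Basic Properties

The axioms imply the basic identities that Beresteanu and Moosavi Ramezanzadeh (2024, Section 3.1) prove for the collection $A\ominus_eB$. They also control repeated subtraction.

**Proposition 2 (Basic Properties).** *Every subtraction satisfies the following, for $A,B,C\in\mathcal K^d$, $v,v'\in\mathbb R^d$ and $t,t'\ge0$.*

1. $A\ominus A=\{0\}$ *and* $A\ominus\{0\}=A$.
2. $(A\oplus C)\ominus(B\oplus C)=A\ominus B$.
3. $(A\oplus\{v\})\ominus(B\oplus\{v'\})=(A\ominus B)\oplus\{v-v'\}$.
4. $(A\ominus B)\ominus C=(A\ominus C)\ominus B$.
5. $(A\ominus tB)\ominus t'B=A\ominus(t+t')B$.

**Proof.** Part 1 follows from (S1), and parts 4 and 5 follow from (S2). By (S2), the left side of part 2 is $((A\oplus C)\ominus C)\ominus B=A\ominus B$. By part 2 and (S2), the left side of part 3 is $(A\ominus B)\ominus\{v'-v\}$. This equals the right side by (S1). ∎

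### 3.2 Scope

When $B$ is nearly a summand of $A$, the set $A\ominus B$ is close to every member of the extended set difference.

**Proposition 3 (Scope).** *For every subtraction there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that whenever $\rho=\operatorname{diam}A+\operatorname{diam}B>0$,*
$$d_H\big(A,B\oplus(A\ominus B)\big)\le\rho\,\omega\big(\delta(A,B)/\rho\big).$$
*Consequently, $d_H(X,A\ominus B)\le\delta(A,B)+\rho\,\omega(\delta(A,B)/\rho)$ for all $X\in A\ominus_eB$.*

**Proof.** By (S3) and Proposition 2 we may assume that $0\in A\cap B$ and $\rho=1$. Such pairs form a compact family, on which both the left side and $\delta$ are continuous. By (S1), the left side vanishes wherever $\delta$ does. Let $\omega(t)$ be its maximum over the pairs with $\delta\le t$. Compactness gives $\omega(t)\to0$. The last claim follows from $d_H(X,Y)=d_H(B\oplus X,B\oplus Y)$ and the triangle inequality. ∎

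### 3.3 Selections from the Extended Set Difference

Exact minimization of the Hausdorff error is incompatible with each of our two main requirements.

**Proposition 4 (No Selection).** *Let $d\ge2$. An operation with $A\ominus B\in A\ominus_eB$ for all $A,B\in\mathcal K^d$ is discontinuous and violates (S2).*

**Proof.** Let $B=[-e_2,e_2]$ and $A_\varepsilon=\operatorname{conv}\{-\tfrac14e_1,\ \tfrac14e_1\pm\varepsilon e_2\}$, where $0<\varepsilon\le\frac12$. The set $\{\frac14e_1\}$ has error at most $1-\varepsilon$.

Suppose $X$ has error at most $1-\varepsilon$, and let $x\in X$. Then both points $x\pm e_2$ lie in $A_\varepsilon\oplus(1-\varepsilon)\mathbb B$. That set lies in the slab $|x_2|\le1$ and meets its upper boundary only at $\frac14e_1+e_2$. Hence $x=\frac14e_1$.

So $\{\frac14e_1\}$ is the only member of $A_\varepsilon\ominus_eB$. By symmetry, $\{-\frac14e_1\}$ is the only member of $(-A_\varepsilon)\ominus_eB$. Since $A_\varepsilon$ and $-A_\varepsilon$ have the same limit as $\varepsilon\to0$, the operation is discontinuous.

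Next, let $c(B)$ be the center of the smallest ball containing a set $B$. Since
$$d_H(\{a\},B\oplus X)=\max_{b\in B,\,x\in X}\|b+x-a\|,$$
the only member of $\{a\}\ominus_eB$ is $\{a-c(B)\}$. Rule (S2) would therefore force $c(B\oplus C)=c(B)+c(C)$. Take $B=\operatorname{conv}\{-e_1,e_1,e_2\}$ and $C=[-e_2,e_2]$, so that $c(B)=c(C)=0$. The only point of $B\oplus C$ farthest from the origin is $2e_2$. Moving the center slightly toward it reduces the radius, so $c(B\oplus C)\ne0$. ∎

**Note:** Alternating between $A_\varepsilon$ and $-A_\varepsilon$ shows that the convergence statement in Section 3.3 of Beresteanu and Moosavi Ramezanzadeh (2024) holds in general only along subsequences.

## 4 Refinement in the Plane

On $\mathcal K^1$, the extended set difference subtracts midpoints and takes the positive part of the difference of lengths. It is a subtraction, because $(t_+-t')_+=(t-t')_+$ for $t'\ge0$. In this section we extend it to $\mathcal K^2$ by explicit formulas, with no random choices.

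### 4.1 Quadrant Envelopes

Let $\mathcal F$ be the space of positively homogeneous functions $g:\mathbb R^2\to\mathbb R$, not necessarily continuous, for which
$$|g|_*=\sup_{u\ne0}\frac{|g(u)|}{\|u\|_1}<\infty.$$
We have
$$|g|_*\le\sup_{\mathbb S^1}|g|\le\sqrt2\,|g|_*.\tag{4}$$

On each closed quadrant $\Gamma$, let $Eg$ be the largest sublinear minorant of $g$ on $\Gamma$:
$$Eg(u)=\inf\Big\{\sum_{i=1}^n g(v_i):n\ge1,\ v_i\in\Gamma,\ \sum_{i=1}^n v_i=u\Big\}.$$
On the axes $Eg=g$, so the four pieces define one function $Eg\in\mathcal F$.

For each $e\in\{\pm e_1,\pm e_2\}$, fix a unit vector $e'\perp e$ and let $H_e=\{u:u\cdot e\ge0\}$. For $a,a'\ge0$ put
$$N_g(e,a,a')=(a+a')g(e)-g(ae+e')-g(a'e-e').$$

**Lemma 4.** *Let $g,g'\in\mathcal F$.*

1. $|Eg-Eg'|_*\le|g-g'|_*$.
2. *If $p\in\mathcal F$ is sublinear on each closed quadrant, then $E(Eg-p)=E(g-p)$.*
3. *The following are equivalent:*
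   - *(i) $N_g\le0$ everywhere;*
   - *(ii) for each $e$, some linear function lies below $g$ on $H_e$ and equals $g$ at $e$;*
   - *(iii) $Eg$ is a support function.*

**Proof.** 1. The map $E$ is monotone. It commutes with adding multiples of $\|\cdot\|_1$, which is linear on each quadrant.

2. The inequality $\le$ follows from $Eg\le g$. Conversely, $E(g-p)+p$ is sublinear on each quadrant and lies below $g$, hence below $Eg$. So $E(g-p)\le Eg-p$, and applying $E$ gives the inequality $\ge$.

3. Under (i), there is a number $t$ such that
$$a'g(e)-g(a'e-e')\le t\le g(ae+e')-ag(e)\qquad\text{for all }a,a'\ge0.$$
The linear function with value $g(e)$ at $e$ and value $t$ at $e'$ satisfies (ii).

Assume (ii), with linear function $\ell$ at $e$. Then $q=Eg-\ell$ is nonnegative on $H_e$, is sublinear on each of its two quadrants, and vanishes at $e$. Let $u,u'$ lie in different quadrants of $H_e$, labeled so that $u+u'$ lies in the quadrant of $u$. Then $u+u'=\theta u+te$ for some $\theta\in[0,1]$ and $t\ge0$. Hence
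$$q(u+u')\le\theta q(u)\le q(u)+q(u').$$
So $Eg$ is convex on each $H_e$. The interiors of these half-planes cover $\mathbb R^2\setminus\{0\}$. Therefore $Eg$ is continuous, and it is convex on every line that misses the origin. By continuity it is convex on all lines, which gives (iii).

Finally, under (iii) we have $N_g\le N_{Eg}\le0$, because $Eg\le g$ with equality on the axes. ∎

### 4.2 Two Explicit Subtractions

Let $\varphi$ be one of the functions
$$\varphi_1(u)=\begin{cases}\|u\|_1&\text{if }u_1u_2\ne0,\\0&\text{otherwise,}\end{cases}\qquad\qquad\varphi_2(u)=\sqrt{|u_1u_2|},$$
where $u_1,u_2$ denote the coordinates of $u$. Both vanish exactly on the axes, and in both cases $-\varphi$ is sublinear on each closed quadrant.

For $f=h_A-h_B$, let $\beta(f)$ be the box whose $i$th side has midpoint $\frac12(f(e_i)-f(-e_i))$ and length $(f(e_i)+f(-e_i))_+$. This is the coordinatewise extended difference of the bounding boxes of $A$ and $B$. Let $\Omega$ be the convex set of those $f$ with $f(e_i)+f(-e_i)\ge0$ for $i=1,2$. For $f\in\Omega$ put
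$$\tau(f)=\Bigg(\sup_{e,\ a+a'>0}\frac{N_f(e,a,a')}{\varphi(ae+e')+\varphi(a'e-e')}\Bigg)_+.\tag{5}$$
On $\Omega$ we have $N_f(e,0,0)\le0$. Lemma 4 therefore shows that, for $t\ge0$,
$$E(f+t\varphi)\text{ is a support function}\iff t\ge\tau(f).\tag{6}$$
Define
$$R(f)=\begin{cases}E\big(f+\tau(f)\varphi\big)&\text{if }f\in\Omega,\\ h_{\beta(f)}&\text{otherwise.}\end{cases}$$
For $\varphi=\varphi_k$, let $A\boxminus_kB$ be the set with support function $R(h_A-h_B)$.

**Theorem 5 (Planar Subtractions).** *The operations $\boxminus_1$ and $\boxminus_2$ are well defined and are subtractions on $\mathcal K^2$. The bounding box of $A\boxminus_kB$ is $\beta(h_A-h_B)$.*

**Proof.** **Step 1. Finiteness and continuity of $\tau$.** For $\varphi_1$, the denominator in (5) is at least $a+a'+1$, while $|N_f|\le2(a+a'+1)|f|_*$. Since $N_f$ is linear in $f$, it follows that $\tau$ is finite and
$$|\tau(f)-\tau(f')|\le2|f-f'|_*.\tag{7}$$

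For $\varphi_2$, the denominator is at least $\sqrt{a+a'}$. Let $\Lambda$ be a Lipschitz constant of $f$. Comparing $f(ae+e')$ and $f(a'e-e')$ with $f(ae)$ and $f(a'e)$ gives $N_f\le2\Lambda$. Comparing them with $f(e')$ and $f(-e')$, and using $f\in\Omega$, gives $N_f\le2\Lambda(a+a')$. So $\tau$ is finite, and restricting (5) to $1/M\le a+a'\le M$ changes it by at most $2\Lambda/\sqrt M$. The restricted supremum is continuous in $f$, and $\Lambda$ can be chosen uniformly on bounded families of pairs. Hence $\tau(h_A-h_B)$ is continuous in $(A,B)$ wherever it is defined.

**Step 2. Bounding boxes and continuity.** For $f\in\Omega$, the functions $R(f)$ and $f$ agree on the axes. So the set with support function $R(f)$ has bounding box $\beta(f)$ in both cases of the definition.

A compact convex planar set whose bounding box has a side of length zero equals that box. Hence $R(f)=h_{\beta(f)}$ on the whole closed set
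$$\Omega'=\{f:f(e_i)+f(-e_i)\le0\text{ for some }i\}.$$
The operation is continuous on the pairs with $f\in\Omega'$. By Step 1 and Lemma 4, it is also continuous on the pairs with $f\in\Omega$. These two closed families cover all pairs, so the operation is continuous.

**Step 3. Rules (S1) and (S3).** A support function $h$ lies in $\Omega$ and has $\tau(h)=0$ and $Eh=h$. This gives (S1). Rule (S3) holds because $\beta$, $\tau$ and $E$ are positively homogeneous.

**Step 4. Rule (S2).** We must show that $R(R(f)-h)=R(f-h)$ for every support function $h$. Rule (S2) for intervals gives $\beta(R(f)-h)=\beta(f-h)$. If $f-h\notin\Omega$, this box is degenerate, and Step 2 gives the claim.

Let $f-h\in\Omega$. Then $f$ and $R(f)-h$ lie in $\Omega$ as well. For $t\ge0$, Lemma 4 with $p=h-t\varphi$ gives
$$E\big(R(f)-h+t\varphi\big)=E\big(f-h+(\tau(f)+t)\varphi\big).\tag{8}$$
Since $N_h\le0$, we have $\tau(f-h)\ge\tau(f)$. Applying (6) to both sides of (8) now yields
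$$\tau(R(f)-h)=\tau(f-h)-\tau(f).$$
With this value of $t$, equation (8) is the required identity. ∎

### 4.3 Lipschitz Stability

**Theorem 6 (Stability and Near Optimality).** *For all $A,B,A',B'\in\mathcal K^2$,*
$$d_H(A\boxminus_1B,\ A'\boxminus_1B')\le3\sqrt2\,\big(d_H(A,A')+d_H(B,B')\big),$$
$$d_H\big(A,\ B\oplus(A\boxminus_1B)\big)\le2\sqrt2\,\delta(A,B).$$

**Proof.** By (7), Lemma 4 and $|\varphi_1|_*=1$, the map $R$ is $3$-Lipschitz on $\Omega$ in the norm $|\cdot|_*$. It is $1$-Lipschitz on $\Omega'$, because $h_{\beta(f)}$ is linear on each quadrant and
$$h_{\beta(f)}(e)=\max\{f(e),\ \tfrac12(f(e)-f(-e))\}.$$
A segment from a point of $\Omega$ to a point outside $\Omega$ passes through $\Omega\cap\Omega'$. So $R$ is $3$-Lipschitz everywhere, and (4) gives the first bound.

For the second bound, let $f=h_A-h_B$, $X\in A\ominus_eB$ and $\varepsilon=|f-h_X|_*\le\delta(A,B)$. If $f\in\Omega$, then $\tau(f)\le2\varepsilon$ by (7). Therefore
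$$f-2\varepsilon\|\cdot\|_1\le h_X-\varepsilon\|\cdot\|_1\le Ef\le R(f)\le f+2\varepsilon\|\cdot\|_1.$$

If $f\notin\Omega$, then $\beta(f)$ is degenerate, say $\beta(f)=\{m\}\times I$. The sides of the bounding box of $X$ are within Hausdorff distance $\varepsilon$ of $\{m\}$ and $I$. In particular, every point of $X$ has first coordinate within $\varepsilon$ of $m$. So each of $X$ and $\beta(f)$ lies within $\varepsilon$ of the other in the maximum norm, which means $|h_X-R(f)|_*\le\varepsilon$.

In both cases $|R(f)-f|_*\le2\varepsilon$, and (4) completes the proof. ∎

### 4.4 Changes of Units

When the coordinates measure different quantities, a difference should not depend on the units in which they are recorded. Call an operation *unit-free* if $DA\ominus DB=D(A\ominus B)$ for every positive diagonal matrix $D$.

**Theorem 7 (Units).** *A unit-free subtraction on $\mathcal K^d$ exists if and only if $d\le2$.*

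**Proof.** For $d=1$, the extended set difference is unit-free. For $d=2$, take $\boxminus_2$. We have
$$h_{DA}=h_A\circ D,\quad \beta(f\circ D)=D\beta(f),\quad E(g\circ D)=(Eg)\circ D,\quad \varphi_2\circ D=\sqrt{\det D}\,\varphi_2.$$
By (6), $\tau(f\circ D)=\sqrt{\det D}\,\tau(f)$ for $f\in\Omega$. Hence $R(f\circ D)=R(f)\circ D$ for all $f$.

Let $d\ge3$, and suppose that $\ominus$ is a unit-free subtraction. By continuity, it commutes with the projection $P_{ij}$ onto each coordinate plane. Put $S_{ij}=[e_j-e_i,\ e_i-e_j]$ and
$$A=S_{12}\oplus S_{13}\oplus S_{23},\qquad B=[-e_1,e_1]\oplus[-e_2,e_2]\oplus[-e_3,e_3].$$
For $1\le i<j\le3$ we have $P_{ij}A=P_{ij}B\oplus S_{ij}$. So (S1) gives $P_{ij}(A\ominus B)=S_{ij}$. Every $x\in A\ominus B$ then satisfies
$$x_1+x_2=x_1+x_3=x_2+x_3=0,$$
and hence $x_1=x_2=x_3=0$. This contradicts $P_{12}(A\ominus B)=S_{12}$. ∎

## 5 Computation

### 5.1 LP Formulation

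We first approximate the sequential set difference in any dimension. Use the box normalization, and let the first $2d$ of the directions $u_i$ in (1) be $\pm e_1,\dots,\pm e_d$. For $N\ge2d$, put $\ell_0^N=\ell_0$ and
$$\ell_j^N=z_j+\sum_{i\le N}\xi_{ji}z_i\quad(1\le j\le N),\qquad y_j^N=\ell_j^N(A^\circ)-\ell_j^N(B^\circ)\quad(0\le j\le N).$$

Following Gardner and Kiderlen (2009), we represent a set by points $x_1,\dots,x_N\in\mathbb R^d$ at which its support values are attained. Substituting $u_i\cdot x_i$ for $z_i$ turns $s$ and $\ell_j^N$ into linear functions of $x=(x_1,\dots,x_N)$. For $m=0,1,\dots,N$ in turn, solve
$$\begin{aligned}\min_{x,\,\varepsilon}\quad&\varepsilon\\ \text{subject to}\quad&u_i\cdot x_k\le u_i\cdot x_i&&(1\le i,k\le N),\\ &s(x)=0,\quad\ell_j^N(x)=v_j&&(0\le j<m),\\ &-\varepsilon\le\ell_m^N(x)-y_m^N\le\varepsilon.\end{aligned}\tag{9}$$
Here $v_j$ is the value of $\ell_j^N$ at an optimum of the $j$th problem. Let $X_N$ be the convex hull of the points in an optimal solution of the last problem.

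**Proposition 8 (Convergence of the LP Scheme).** *All the problems (9) have optimal solutions, and*
$$X_N\oplus\{s(A)-s(B)\}\longrightarrow A\ominus B\qquad(N\to\infty).$$

**Proof.** The first problem is feasible at $x=0$. Each later problem is feasible at the previous optimum, with $\varepsilon$ large. The objectives are bounded below by $0$, so optima exist.

Any set $X$ gives a solution of the first group of constraints, by taking $x_i\in X$ with $u_i\cdot x_i=h_X(u_i)$. Conversely, the convex hull of any solution has support value $u_i\cdot x_i$ in direction $u_i$. Hence $X_N$ is a lexicographic minimizer as in Lemma 3, and that lemma gives the limit. ∎

In the plane, $\boxminus_1$ has a direct geometric description. Let $Q=[-1,1]^2$.

**Proposition 9 (Planar Formula).** *Let $f=h_A-h_B$. If $f\notin\Omega$, then $A\boxminus_1B=\beta(f)$. If $f\in\Omega$, then $A\boxminus_1B$ is the set*
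$$W_t=\beta(f)\cap\{x:B\oplus\{x\}\subset A\oplus tQ\}$$
*for the least $t\ge0$ at which $W_t$ meets all four sides of $\beta(f)$.*

**Proof.** The first case is the definition. In the second case,
$$W_t=\{x:u\cdot x\le f(u)+t\varphi_1(u)\text{ for all }u\}.$$
If $W_t$ meets all four sides, its points on those sides give condition (ii) of Lemma 4 for $f+t\varphi_1$. So $t\ge\tau(f)$ by (6).

Conversely, if $t\ge\tau(f)$, then $E(f+t\varphi_1)$ is the largest support function below $f+t\varphi_1$, so it equals $h_{W_t}$. It agrees with $f$ on the axes, so $W_t$ meets all four sides. ∎

Suppose that $A$ is a polygon, and let $a_1,\dots,a_n$ be those of its outer edge normals that are not parallel to an axis. Then
$$W_t=\{x\in\beta(f):a_i\cdot x\le f(a_i)+t\|a_i\|_1,\ i=1,\dots,n\}.$$
Thus $A\boxminus_1B$ has at most $n+4$ edges, whatever the set $B$ is. It is computed exactly by one LP in five variables, namely $t$ and the position of one point on each side of the box.

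### 5.2 Examples

We evaluate $\boxminus_1$ exactly on the two pairs that Beresteanu and Moosavi Ramezanzadeh (2024) treat numerically.

**Example 1 (Disc and Square).** Let $A=\mathbb B$ and $B=\frac45Q$, so that $\beta(f)=\frac15Q$. By symmetry and convexity, $W_t$ meets all four sides exactly when it contains $(\frac15,0)$. For $t\le\frac45$ this means $(1-t)^2+(\frac45-t)^2\le1$, and the least solution is $t=\frac15$. Therefore
$$A\boxminus_1B=\Big\{x:\big(|x_1|+\tfrac35\big)^2+\big(|x_2|+\tfrac35\big)^2\le1\Big\}.$$
This set is bounded by four circular arcs, with corners at $(\pm\frac15,0)$ and $(0,\pm\frac15)$.

**Example 2 (Pentagon and Square).** Let $A$ have vertices $(0,0),(4,0),(6,2),(3,4),(1,2)$, and let $B=\frac12Q$. Then $\beta(f)=[\frac12,\frac{11}2]\times[\frac12,\frac72]$. With $\sigma=\frac12-t$, the set $W_t$ is cut from this box by
$$x_1-x_2\le4-2\sigma,\quad 2x_1+3x_2\le18-5\sigma,\quad x_2-x_1\le1-2\sigma,\quad x_2-2x_1\le-3\sigma.$$
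It meets the bottom side for every $t\ge0$. It meets the right, top and left sides exactly when $\sigma\le\frac5{22}$, $\sigma\le\frac5{18}$ and $\sigma\le\frac16$, respectively. Hence $t=\frac13$, and $A\boxminus_1B$ is the heptagon with vertices
$$(\tfrac12,\tfrac12),\ (\tfrac{25}6,\tfrac12),\ (\tfrac{11}2,\tfrac{11}6),\ (\tfrac{11}2,\tfrac{37}{18}),\ (\tfrac{10}3,\tfrac72),\ (\tfrac{17}6,\tfrac72),\ (\tfrac76,\tfrac{11}6).$$

## 6 Conclusions and Limitations

In every dimension, compact convex sets admit a subtraction that is always defined, single-valued and continuous, that inverts Minkowski summation, and that satisfies $(A\ominus B)\ominus C=A\ominus(B\oplus C)$. For $d\ge2$ such an operation cannot always minimize the Hausdorff error. In the plane it can come within a constant factor of the minimum and be Lipschitz. It can be independent of units exactly when $d\le2$.

For $d\ge3$ our operation depends on the choice of a sharp sequence, and the proof gives no explicit modulus of continuity. We do not know whether a Lipschitz subtraction exists for $d\ge3$. We also do not know, for any $d\ge2$, whether a subtraction can commute with all orthogonal transformations, as the collection $A\ominus_eB$ does.

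## References

Baier, R., and E. Farkhi (2001): "Differences of convex compact sets in the space of directed sets. Part I," *Set-Valued Analysis*, 9, 217–245.

Benyamini, Y., and J. Lindenstrauss (2000): *Geometric Nonlinear Functional Analysis*, Vol. 1, American Mathematical Society.

Beresteanu, A., and B. Moosavi Ramezanzadeh (2024): "Extended set difference: Inverse operation of Minkowski summation," arXiv preprint.

Bernard, P., and G. Contreras (2008): "A generic property of families of Lagrangian systems," *Annals of Mathematics*, 167, 1099–1108.

Ewald, G., D. G. Larman, and C. A. Rogers (1970): "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, 17, 1–20.

Gardner, R. J., D. Hug, and W. Weil (2013): "Operations between sets in geometry," *Journal of the European Mathematical Society*, 15, 2297–2352.

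Gardner, R. J., and M. Kiderlen (2009): "A new algorithm for 3D reconstruction from support functions," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 31, 556–562.

Harrison, J. M., and M. I. Reiman (1981): "Reflected Brownian motion on an orthant," *Annals of Probability*, 9, 302–308.

Hukuhara, M. (1967): "Intégration des applications mesurables dont la valeur est un compact convexe," *Funkcialaj Ekvacioj*, 10, 205–223.

Karlin, S., and W. J. Studden (1966): *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience.

Keller, O.-H. (1931): "Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum," *Mathematische Annalen*, 105, 748–758.

Nurminski, E., and S. Uryasev (2018): "Yet another convex sets subtraction with application in nondifferentiable optimization," arXiv:1801.06946.

Rådström, H. (1952): "An embedding theorem for spaces of convex sets," *Proceedings of the American Mathematical Society*, 3, 165–169.

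Rubinov, A. M., and I. S. Akhundov (1992): "Difference of compact sets in the sense of Demyanov and its application to non-smooth analysis," *Optimization*, 23, 179–188.

Schneider, R. (2014): *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press.

Stefanini, L. (2010): "A generalization of Hukuhara difference and division for interval and fuzzy arithmetic," *Fuzzy Sets and Systems*, 161, 1564–1584.

Zalgaller, V. A. (1972): "$k$-dimensional directions singular for a convex body $F$ in $\mathbb R^n$" (in Russian), *Zapiski Nauchnykh Seminarov LOMI*, 27, 67–72.
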